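# A long-memory threshold for the semicircle law of large consistent rank correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Han and Yao (2026) proved a semicircle law for the matrices of Hoeffding's $D$, Blum–Kiefer–Rosenblatt's $R$ and Bergsma–Dassios–Yanagimoto's $\tau^*$, computed from $n$ independent observations of $p\sim\gamma n$ independent variables. We determine how much serial dependence this law tolerates when the variables are increasing transforms of independent copies of a stationary Gaussian sequence. At the original scale, the law holds with an explicit radius if the autocorrelations are square summable. If they are not, and the spectral density is positive and lower semicontinuous, a fixed proportion of the eigenvalues escapes to infinity. For fractional Gaussian noise, the semicircle survives up to Hurst index $H=3/4$, where it needs a logarithmic rescaling. For $H>3/4$ no normalization restores it, and the limit is a free stable law of index $1/(2H-1)$.

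**Keywords:** consistent rank correlation, empirical spectral distribution, semicircle law, long memory, free stable law.

## 1 Introduction

Let $(\xi_i)_{i\in\mathbb Z}$ be a stationary sequence of jointly Gaussian standard normal variables with spectral density $f$, so that
$$r(t):=\mathbb E[\xi_0\xi_t]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm it\theta}f(\theta)\,d\theta .$$
Let $\xi^1,\dots,\xi^p$ be independent copies of it. We observe
$$X_{i,j}=T_j(\xi^j_i),\qquad i\in[n]:=\{1,\dots,n\},\quad j\in[p],\tag{1.1}$$
where the functions $T_j$ are strictly increasing and otherwise arbitrary. Throughout,
$$n\to\infty,\qquad p/n\to\gamma\in(0,\infty).\tag{1.2}$$
The $p$ variables are mutually independent. The $n$ observations are independent only when $f\equiv1$.

### 1.1 Consistent rank correlations

Given a symmetric rank-based kernel $h$ of order $m$, let $\widehat{\mathbf R}_n$ be the $p\times p$ matrix with unit diagonal and
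$$\widehat R_{jk}=\binom nm^{-1}\sum_{i_1<\dots<i_m}h\Big(\tbinom{X_{i_1,j}}{X_{i_1,k}},\dots,\tbinom{X_{i_m,j}}{X_{i_m,k}}\Big),\qquad j\ne k.$$
Put $\widehat{\mathbf W}_n=\sqrt n(\widehat{\mathbf R}_n-\mathbf I_p)$. The main examples are Hoeffding's $D$ ($m=5$), Blum–Kiefer–Rosenblatt's $R$ ($m=6$) and Bergsma–Dassios–Yanagimoto's $\tau^*$ ($m=4$). For an absolutely continuous pair, each has mean zero exactly under independence; see Drton, Han and Shi (2020). We normalize them as in Dong, Han and Yao (2026, (1.4)–(1.6)).

### 1.2 Motivation

For independent observations, Dong, Han and Yao (2026) showed that the empirical spectral distribution (ESD) of $\widehat{\mathbf W}_n$ converges to a semicircle law. Their earlier paper (2025) treats Chatterjee's coefficient. Their explanation is that $\widehat{\mathbf R}_n$ is close to a Gram matrix of $p$ vectors indexed by *pairs* of observations. The dimension is then of order $n^2\gg p$, as in Bai and Yin (1988).

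This explanation suggests that the observations need not be independent, and raises the question of where the law breaks down. Sample covariance matrices give no hint. For independent copies of a regular stationary sequence, Merlevède and Peligrad (2016) found a generalized Marchenko–Pastur limit at the usual scale, however slowly the correlations decay. To our knowledge, no limiting spectral distribution is known for consistent rank correlations of serially dependent data.

We find a sharp transition. It occurs where the quadratic variation of a Gaussian sequence leaves the normal regime (Breuer and Major, 1983; Dobrushin and Major, 1979; Taqqu, 1979), but the limit beyond it is a free stable law (Bercovici and Voiculescu, 1993; Bercovici and Pata, 1999). Matrix models for these laws were built from heavy-tailed ingredients by Benaych-Georges (2005) and Cabanal-Duvillard (2005). Here the entries of $\widehat{\mathbf R}_n$ are bounded, and the heavy tail comes from the memory.

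Our proofs pass through a quadratic kernel matrix. Isotropic models of this type are studied by Fan and Montanari (2019), Lu and Yau (2025), and Abou Assaly and Benigni (2025).

### 1.3 Our results

Write $F^{\mathbf A}$ for the ESD of a symmetric matrix $\mathbf A$, and $\mathrm W(\vartheta)$ for the centered semicircle law of radius $\vartheta$. For $1<\alpha<2$, let $\mathrm S_\alpha$ be the law whose Stieltjes transform $s(z)=\int(x-z)^{-1}\mathrm S_\alpha(dx)$ satisfies
$$z=-\frac1{s(z)}+\frac{\pi\alpha}{\sin\pi\alpha}\,s(z)^{\alpha-1},\qquad \Im z>0,\tag{1.3}$$
with the principal branch. This is the centered free stable law with Lévy measure $\alpha x^{-\alpha-1}dx$ on $(0,\infty)$. Its variance is infinite. Let $\mathrm S_\alpha(\varsigma)$ be its dilation by $\varsigma$.

Fractional Gaussian noise with Hurst index $H$ has $f(\theta)\sim c_H|\theta|^{1-2H}$ at the origin, where $c_H=\Gamma(2H+1)\sin\pi H$. Its autocorrelations are square summable exactly when $H<3/4$. The theorems of Section 2 therefore give the following.

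**Corollary 1.1.** *Assume (1.1) and (1.2), with $\xi$ fractional Gaussian noise. Let $\omega=5/\pi^2$, $15/\pi^2$ and $9/\pi^2$ for $D$, $R$ and $\tau^*$, respectively. Almost surely:*

1. *If $H<3/4$, the ESD of $\sqrt n(\widehat{\mathbf R}_n-\mathbf I_p)$ converges weakly to $\mathrm W(\vartheta)$, with $\vartheta$ given by (2.1).*
2. *If $H=3/4$, the ESD of $\frac{\sqrt n}{\log n}(\widehat{\mathbf R}_n-\mathbf I_p)$ converges weakly to $\mathrm W(9\omega\sqrt\gamma/32)$.*
3. *If $H>3/4$, the ESD of $n^{2-2H}(\log n)^{1-2H}(\widehat{\mathbf R}_n-\mathbf I_p)$ converges weakly to*
$$\mathrm S_{1/(2H-1)}\big(\omega c_H^2\gamma(2\pi^2\gamma)^{1-2H}\big).$$

By convergence of types, no other centering and scaling gives a semicircle limit in the third case.

## 2 Main results

We use the kernel assumption of Dong, Han and Yao (2026), written for normal rather than uniform margins. We add invariance under exchange of the two coordinates, so that $\widehat{\mathbf R}_n$ is symmetric. Let $h_\ell$ be the expectation of $h$ with its first $\ell$ arguments fixed and the others independent $N(0,\mathbf I_2)$.

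**Assumption 2.1.** The kernel $h$ is bounded, symmetric, rank-based, and unchanged when the two coordinates of every argument are exchanged. Moreover, almost everywhere, $h_1=0$ and
$$h_2\Big(\tbinom xy,\tbinom{x'}{y'}\Big)=g(x,x')g(y,y'),\qquad g(x,x')=\sum_{a\ge1}\lambda_a\psi_a(x)\psi_a(x').$$
Here $\lambda_a\ge0$, $0<\sum_a\lambda_a<\infty$, and the $\psi_a$ are uniformly bounded and orthonormal for $N(0,1)$.

Since $0=\mathbb Eh_2=(\sum_a\lambda_a(\mathbb E\psi_a)^2)^2$, we may take the $\psi_a$ centered. Let $g_{ab}$, $a,b\ge1$, be the coefficients of $g$ in the basis of products of orthonormal Hermite polynomials. Put
$$\kappa=g_{11},\qquad \omega=m(m-1)\kappa^2,\qquad \Gamma_g(s,t)=\sum_{a,b\ge1}g_{ab}^2\,r(s)^ar(t)^b .$$
By Mehler's formula, $\Gamma_g(s,t)=\mathbb E[g(\xi^1_0,\xi^2_0)g(\xi^1_s,\xi^2_t)]$.

**Proposition 2.1.** *The kernels of $D$, $R$ and $\tau^*$ satisfy Assumption 2.1 with $\kappa>0$, and $\omega$ takes the values in Corollary 1.1.*

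In the three theorems we assume (1.1), (1.2) and Assumption 2.1.

**Theorem 2.1.** *If $\sum_tr(t)^2<\infty$, then $F^{\widehat{\mathbf W}_n}\Rightarrow\mathrm W(\vartheta)$ almost surely, where*
$$\vartheta=m(m-1)\sqrt{2\gamma}\,\Big(\sum_{s,t\in\mathbb Z}\Gamma_g(s,t)^2\Big)^{1/2}.\tag{2.1}$$

For $f\equiv1$ only $\Gamma_g(0,0)=\sum_a\lambda_a^2$ survives, and we recover Theorem 2.1 of Dong, Han and Yao (2026). The next result shows that square summability cannot be weakened.

**Theorem 2.2.** *Suppose that $\kappa>0$, that $f$ is lower semicontinuous on the circle with values in $(0,\infty]$, and that $\sum_tr(t)^2=\infty$. There is an absolute constant $c_*>0$ such that, almost surely,*
$$\liminf_{n\to\infty}F^{\widehat{\mathbf W}_n}(\{\lambda:|\lambda|>x\})\ge c_*\qquad\text{for every }x>0 .$$

Thus, when $\kappa>0$ and $f$ is positive and lower semicontinuous, $F^{\widehat{\mathbf W}_n}$ converges to a probability measure if and only if $\sum_t r(t)^2<\infty$. For power-law singularities we identify what replaces the limit.

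**Theorem 2.3.** *Suppose that $\kappa>0$, that $f$ is bounded outside every neighborhood of $0$, and that $f(\theta)\sim c_f|\theta|^{-2d}$ as $\theta\to0$, where $c_f>0$ and $1/4\le d<1/2$. Put*
$$\beta_n=\begin{cases}n^{-1/2}\log n,&d=1/4,\\ n^{2d-1}(\log n)^{2d},&d>1/4.\end{cases}\tag{2.2}$$
*Almost surely, the ESD of $(\widehat{\mathbf R}_n-\mathbf I_p)/\beta_n$ converges weakly to*
$$\mathrm W\big(\omega c_f^2\sqrt\gamma/\pi\big)\quad\text{if }d=1/4,\qquad\quad \mathrm S_{1/(2d)}\big(\omega c_f^2\gamma(2\pi^2\gamma)^{-2d}\big)\quad\text{if }d>1/4 .$$

## 3 Proof of main results

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ and all large $n$. Schatten norms are denoted by $\|\cdot\|_{S_q}$, and $\zeta$ denotes a Gaussian vector with standard normal coordinates. For a random $p\times p$ matrix, put $\|\mathbf A\|_\circ=p^{-1}\mathbb E\|\mathbf A\|_{S_1}$. Also put
$$\rho_n^2=\frac1n\sum_{|t|<n}r(t)^2\le2 .$$

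Since $h$ is rank-based, we take $X_{i,j}=\xi^j_i$. By Lemma 5.2 it suffices to prove each theorem for the mean ESD. By Lemma 5.1, the Wasserstein distance between the mean ESDs of $\mathbf A$ and $\mathbf B$ is at most $\|\mathbf A-\mathbf B\|_\circ$.

### 3.1 A proof outline

Like Dong, Han and Yao (2026), we first reduce $\widehat{\mathbf R}_n$ to a Gram matrix built from $g$. They bound the error in Frobenius norm. This is too crude under long memory, where a vanishing proportion of the eigenvalues can carry almost all of that norm. We use a mixture of the trace and Frobenius norms instead.

A moment calculation then gives the limit for polynomial kernels. In Theorem 2.3 only the term $\kappa xx'$ of $g$ survives, and the limit is determined by products of pairs of Toeplitz eigenvalues. In Theorem 2.2 we flip signs in a short-memory component of $\xi$. This extracts from $\widehat{\mathbf W}_n$ a semicircular matrix of arbitrarily large radius.

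### 3.2 Technical preparation

**Gram matrices.** For an operator $A$ on a Euclidean space, define
$$\|A\|_\sharp=\inf\big\{\|A_1\|_{S_1}+\sqrt n\|A_2\|_{S_2}:A=A_1+A_2\big\}.$$
For a random vector $\varphi$, put $C_\varphi=\mathbb E[\varphi\otimes\varphi]$ and $N(\varphi)=\|C_\varphi\|_\sharp$. Then
$$N(\varphi)\le\min\{\mathbb E\|\varphi\|^2,\sqrt n\|C_\varphi\|_{S_2}\},\quad N(J\varphi)\le\|J\|_{\rm op}^2N(\varphi),\quad N(\varphi+\chi)\le2N(\varphi)+2N(\chi).\tag{3.1}$$
The last bound holds because $0\preceq A\preceq B$ implies $A=JBJ^*$ for a contraction $J$.

Given independent copies $(\varphi^j,\chi^j)_{j\le p}$ of $(\varphi,\chi)$, let $\mathbf M(\varphi,\chi)$ have entries $\langle\varphi^j,\chi^k\rangle\mathbf 1(j\ne k)$. Write $\mathbf M(\varphi)=\mathbf M(\varphi,\varphi)$.

**Lemma 3.1.** *We have $\|\mathbf M(\varphi,\chi)\|_\circ\le(3+\sqrt{p/n})\sqrt{N(\varphi)N(\chi)}$. Consequently,*
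$$\|\mathbf M(\varphi)-\mathbf M(\chi)\|_\circ^2\lesssim N(\varphi-\chi)\{N(\varphi)+N(\varphi-\chi)\}.$$

**Reduction to $g$.** Let $\mathcal H_q=L^2([n]^q)$ with the uniform *probability* measure. We identify a function $A(\mathbf i,\mathbf i')$ with its integral operator, so $\|A\|_{S_2}$ is the root mean square of its entries. For $\varphi\in\mathcal H_2$, put $\bar\varphi(i)=n^{-1}\sum_{i'}\varphi(i,i')$.

Call $u:\mathbb R^q\to\mathbb R$ *canonical of order $q$* if it has polynomial growth and its $N(0,1)$ integral in each single variable vanishes. Define $\phi_u\in\mathcal H_q$ by
$$\phi_u(\mathbf i)=u(\xi_{i_1},\dots,\xi_{i_q})\,\mathbf 1(i_1,\dots,i_q\text{ are distinct}).$$

We state the reduction in a form that also serves for Theorem 2.2. Let $(\xi[\sigma])_\sigma$ be a family of jointly defined sequences, indexed by a fixed finite set, each distributed as $\xi$. Fix real weights $c_\sigma$. For a function $\Xi$ of the sequence, put $\Delta\Xi=\sum_\sigma c_\sigma\Xi(\xi[\sigma])$. Take $p$ independent copies of the family. Let $\mathbf U^\Delta$ be the matrix with zero diagonal obtained by applying $\Delta$ to both arguments of $\widehat R_{jk}$. The trivial choice of $\Delta$ gives $\widehat{\mathbf R}_n-\mathbf I_p$.

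**Proposition 3.1.** *Let $(\beta_n)$ be any positive sequence. Suppose that for every bounded canonical $u$ of order $q\ge2$, the vector $\varphi=\Delta\phi_u$ satisfies*
$$N(\varphi)=O(\beta_n)\ \text{ and }\ \mathbb E\|\bar\varphi\|^2=o(\beta_n)\quad\text{if }q=2,\qquad N(\varphi)=o(\beta_n)\quad\text{if }q\ge3.\tag{3.2}$$
*Then $\|\mathbf U^\Delta-\binom m2\mathbf M(\Delta\phi_g)\|_\circ=o(\beta_n)$.*

Let $\|u\|_\bullet$ be the supremum of $\|u(\zeta)\|_{L^4}$ over all nonsingular correlation matrices of $\zeta$.

**Lemma 3.2.** *If $u$ is canonical of order $q$, then $\|C_{\phi_u}\|_{S_2}\le C(q,f)\|u\|_\bullet^2\rho_n^q$. If $q=2$, then also $\mathbb E\|\bar\phi_u\|^2\lesssim n^{-1}\sum_{|t|<n}|r(t)|$.*

**Polynomial kernels.** Let $Z,Z^1,\dots,Z^p$ be independent standard Gaussian vectors, whose dimension may depend on $n$. Let $K=K_n$ be a symmetric polynomial kernel of bounded degree. We also regard $K$ as an integral operator for the law of $Z$, and write $K^l(\cdot,\cdot)$ for the kernel of its $l$th power. Let $\mathbf K$ have entries $K(Z^j,Z^k)\mathbf 1(j\ne k)$.

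**Proposition 3.2.** *Suppose that $\|K\|_{\rm op}=O(1/p)$ and that $p^{l-1}K^l(Z,Z)\to c_l$ in $L^1$ for each $l\ge2$, where the $c_l$ are constants. Then the mean ESD of $\mathbf K$ converges in moments to the compactly supported law with free cumulants $0,c_2,c_3,\dots$.*

*The hypotheses hold for $K(Z,Z')=p^{-1}\sum_{a<b}x_{ab}Z_aZ_bZ'_aZ'_b$ whenever the numbers $x_{ab}=x_{ba}\ge0$ are uniformly bounded and*
$$\frac1p\sum_{a<b}x_{ab}^l\to c_l\quad(l\ge2),\qquad \max_a\frac1p\sum_{b\ne a}x_{ab}^2\to0.\tag{3.3}$$

If $c_l=0$ for all $l\ge3$, the limit is $\mathrm W(2\sqrt{c_2})$.

**Long memory.** In the last two statements, $f$ and $\beta_n$ are as in Theorem 2.3. Let $\tau_1\ge\dots\ge\tau_n$ be the eigenvalues of the matrix $(r(i-i')/n)_{i,i'\le n}$, and put $\nu=n/\log n$.

**Lemma 3.3.** *We have $\tau_a\lesssim n^{2d-1}a^{-2d}$ for all $a$. Uniformly for $\sqrt{\log n}\le a\le n/\sqrt{\log n}$,*
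$$\tau_a\sim c_f\pi^{-2d}n^{2d-1}a^{-2d}.$$
*Moreover, $\rho_n=o(\beta_n)$. If $d=1/4$, then*
$$\sum_{ab\le\nu}\tau_a\tau_b=o(\beta_n),\qquad \sqrt n\sum_a\tau_a^2\lesssim\beta_n.\tag{3.4}$$
*If $d>1/4$ and $0<\varepsilon\le1$, then, with constants independent of $\varepsilon$,*
$$\sum_{ab\le\varepsilon\nu}\tau_a\tau_b\lesssim\varepsilon^{1-2d}\beta_n,\qquad \sqrt n\Big(\sum_{ab>\nu/\varepsilon}\tau_a^2\tau_b^2\Big)^{1/2}\lesssim\varepsilon^{2d-1/2}\beta_n.\tag{3.5}$$

**Proposition 3.3.** *If $u$ is canonical of order $q\ge2$, then $N(\phi_u)=O(\beta_n)$. The bound improves to $o(\beta_n)$ if $q\ge3$, or if $q=2$ and the Hermite coefficient $u_{11}$ vanishes.*

### 3.3 Proof of Theorem 2.1

**Step 1: reduction to polynomials.** Here $\rho_n\lesssim n^{-1/2}$. Also $\sum_{|t|<n}|r(t)|=o(\sqrt n)$, by Cauchy–Schwarz applied to the tail of the sum. Lemma 3.2 therefore gives (3.2) with $\beta_n=n^{-1/2}$. We may replace $\widehat{\mathbf W}_n$ by $\sqrt n\binom m2\mathbf M(\phi_g)$.

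Truncate the series for $g$, and approximate each remaining $\psi_a$ in $L^8$ by a centered polynomial $P_a$. This gives a finite sum $g'(x,x')=\sum_a\lambda_aP_a(x)P_a(x')$ with $\|g-g'\|_\bullet\le\varepsilon$. By Lemmas 3.1 and 3.2,
$$\sqrt n\,\|\mathbf M(\phi_g)-\mathbf M(\phi_{g'})\|_\circ\lesssim\varepsilon .$$
Furthermore, $\|\Gamma_g-\Gamma_{g'}\|_{\ell^2}\le\|r\|_{\ell^2}^2\sum_{a,b}|g_{ab}^2-g_{ab}'^2|\lesssim\varepsilon$. It is therefore enough to treat $g'$.

Let $\chi(i,i')=g'(\xi_i,\xi_{i'})$ for all $i,i'$, including $i=i'$. Put $\varphi=\chi-\mathbb E\chi$. As $|\mathbb E\chi(i,i')|\lesssim|r(i-i')|$, both $\|\mathbb E\chi\|^2$ and $\mathbb E\|\varphi-\phi_{g'}\|^2$ are $O(1/n)$. By (3.1) and Lemma 3.1, we may replace $\phi_{g'}$ by $\varphi$.

**Step 2: the covariance is nearly banded.** Let $C=C_\varphi$ and $\varrho_{ab}(t)=\mathbb E[P_a(\xi_0)P_b(\xi_t)]$. Then $\Gamma_{g'}(s,t)=\sum_{a,b}\lambda_a\lambda_b\varrho_{ab}(s)\varrho_{ab}(t)$, and
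$$C(\mathbf i,\mathbf i')=\Gamma_{g'}(i_1-i_1',i_2-i_2')+\Gamma_{g'}(i_1-i_2',i_2-i_1')+\text{(fourth cumulants)}.$$
By the diagram formula, the cumulants are bounded by a sum of products of $|r|$ along spanning trees on the four positions. Their $S_2$ norm is thus $O(\rho_n^3)=O(n^{-3/2})$.

Let $C_L$ consist of the first two terms, with $\Gamma_{g'}$ set to zero outside $[-L,L]^2$. Then
$$\|C\|_{S_2}\lesssim n^{-1},\qquad\|C_L\|_{\rm op}=O_L(n^{-2}),\qquad\lim_{L\to\infty}\limsup_{n\to\infty}n\|C-C_L\|_{S_2}=0.\tag{3.6}$$
Let $P$ be the spectral projection of $C$ onto the eigenvalues above $n^{-7/4}$, and let $Q=I-P$. For large $n$ these eigenvalues exceed $2\|C_L\|_{\rm op}$. Lemma 5.1 then gives $\|PC\|_{S_2}\le2\|C-C_L\|_{S_2}$, so $\|PC\|_{S_2}=o(1/n)$. Hence
$$\|\mathbf M(\varphi)-\mathbf M(Q\varphi)\|_\circ=\|\mathbf M(P\varphi)\|_\circ=o(n^{-1/2}).$$

**Step 3: the limit.** Write $(\xi_1,\dots,\xi_n)$ as a linear function of $Z$. We apply Proposition 3.2 to
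$$K(Z,Z')=\sqrt n\binom m2\langle Q\varphi(Z),Q\varphi(Z')\rangle .$$
This kernel satisfies
$$p\|K\|_{\rm op}\lesssim n^{-1/4},\qquad pK^2(Z,Z)=pn\binom m2^2\langle\varphi,QC\varphi\rangle .$$
For self-adjoint $A$ we have $\mathbb E|\langle\varphi,A\varphi\rangle|\le\|A\|_{S_2}\|C\|_{S_2}$. By (3.6), replacing $QC$ by $C_L$ therefore causes an $L^1$ error that vanishes as $n\to\infty$ and then $L\to\infty$.

Since $\|\mathbb E\chi\|\to0$, we may next replace $\varphi$ by $\chi$. Now
$$n^2\langle\chi,C_L\chi\rangle=2\sum_{|s|,|t|\le L}\Gamma_{g'}(s,t)\sum_{a,b}\lambda_a\lambda_b\,\hat\varrho_{ab}(s)\hat\varrho_{ab}(t),$$
where $\hat\varrho_{ab}(t)=n^{-1}\sum_{i:\,i,i+t\in[n]}P_a(\xi_i)P_b(\xi_{i+t})$. A Gaussian sequence with a spectral density is ergodic, so $\hat\varrho_{ab}(t)\to\varrho_{ab}(t)$ in $L^2$. It follows that
$$c_2=2\gamma\binom m2^2\|\Gamma_{g'}\|_{\ell^2}^2 .$$
For $l\ge3$ we have $0\le p^{l-1}K^l(Z,Z)\le(p\|K\|_{\rm op})^{l-2}pK^2(Z,Z)$, so $c_l=0$. The radius $2\sqrt{c_2}$ is (2.1) with $g'$ in place of $g$. Letting $\varepsilon\to0$ completes the proof. ∎

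### 3.4 Proof of Theorem 2.2

Fix $\varepsilon\in(0,1/7)$, to be chosen in terms of $h$ and $\gamma$ only. Choose $t_0$ such that $|r(t)|\le\varepsilon$ for $|t|>t_0$.

**Step 1: a short-memory component.** We may take $f$ even. By lower semicontinuity, $f\ge2c$ for some $c>0$. Choose $M\ge c$ so large that $k=(f/2-M)_+$ has mean at most $\varepsilon/2$.

The function $k$ is lower semicontinuous and is not in $L^2$. So there are even continuous functions $0\le k'\le k$ with arbitrarily large $L^2$ norm. Choose an even trigonometric polynomial $f_0$ with $k'\le f_0\le k'+\min(c,\varepsilon/2)$, and let $r_0$ be its sequence of Fourier coefficients. Then
$$0\le f_0\le f/2,\qquad |r_0(t)|\le\varepsilon,$$
and $\Lambda:=\sum_tr_0(t)^2$ is as large as we please. We require $\varepsilon^2\Lambda\ge2t_0+1$.

By the Fejér–Riesz theorem we can write
$$\xi_i=\eta_i+\sum_{l=0}^Lv_lY_{i-l}.$$
Here the $Y_i$ are independent standard normal, the moving average has spectral density $f_0$, and $\eta$ is an independent Gaussian sequence with spectral density $f-f_0\ge c$.

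Let $\delta'$ be the part of the moving average that involves the $Y_i$ with $i\le n/2-L$. Let $\delta''$ be the part that involves the $Y_i$ with $i>n/2$. On $[n]$, these are supported in the first and second half, respectively.

For $\sigma\in\{\pm1\}^2$, obtain $\xi[\sigma]$ by multiplying these two groups of $Y_i$ by $\sigma_1$ and $\sigma_2$. Each $\xi[\sigma]$ is distributed as $\xi$. Define $\Delta$ with the weights $c_\sigma=\sigma_1\sigma_2/4$, and put $\mathbf V=\sqrt n\,\mathbf U^\Delta$.

**Step 2: second moments.** Let $u$ be canonical of order $q\ge2$, and let $C=C_{\Delta\phi_u}$. The entries of $C$ are bounded. We use two observations.

(a) $C(\mathbf i,\mathbf i')=0$ unless each half of $[n]$ contains an entry of $\mathbf i$ and an entry of $\mathbf i'$ at distance at most $L$. Indeed, suppose one half contains no such pair. Then $\Delta\phi_u(\mathbf i)$ and $\Delta\phi_u(\mathbf i')$ involve disjoint sets of $Y$'s from the corresponding group. Changing the signs of the first set preserves the joint law and changes the sign of the product.

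(b) Consider two sets of time points, of bounded size, whose distance tends to infinity. The two collections of variables $\eta_i,Y_{i-L},\dots,Y_i$ attached to them are asymptotically independent in total variation. This is because their joint covariance is bounded below and their cross-covariances tend to zero. Uniform integrability extends the factorization to functions of polynomial growth.

By (a), a proportion $O(n^{-2})$ of the entries of $C$ is nonzero. Thus $\|C\|_{S_2}=O(1/n)$.

Suppose $q\ge3$. Apart from a proportion $O(n^{-5/2})$ of all entries, each nonzero entry has one index at distance at least $\sqrt n$ from all the others. Such an entry is $o(1)$ by (b), since $u$ is canonical. Hence $\|C\|_{S_2}=o(1/n)$.

Suppose $q=2$. By (a), $C((i,i'),(i,i''))\ne0$ forces $i'$ to be within $L$ of $i$ or of $i''$. Hence $\mathbb E\|\overline{\Delta\phi_u}\|^2=O(1/n)$. We have proved (3.2) with $\beta_n=n^{-1/2}$.

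Now let $u$ be symmetric of order two. Take $i_1,i_1'$ in the first half and $i_2,i_2'$ in the second, all at distance at least $\sqrt n$ from $n/2$. By (b) and Mehler's formula,
$$C(\mathbf i,\mathbf i')=\sum_{a,b\ge1}u_{ab}^2\,\Theta_a(i_1-i_1')\Theta_b(i_2-i_2')+o(1),\qquad\Theta_a=\tfrac12\{r^a-(r-2r_0)^a\}.$$
There are four such arrangements of the indices, each with about $n^2/4$ entries per pair of lags. Therefore
$$\limsup_n n\|C\|_{S_2}\le\sum_{a,b}u_{ab}^2\|\Theta_a\|_{\ell^2}\|\Theta_b\|_{\ell^2}.$$
We have $\Theta_1=r_0$. For $a\ge2$ we have $|\Theta_a|\le1$, and
$$|\Theta_a(t)|\le a(3\varepsilon)^{a-1}|r_0(t)|\le6\varepsilon|r_0(t)|\qquad\text{for }|t|>t_0 .$$
So $\|\Theta_a\|_{\ell^2}\le7\varepsilon\sqrt\Lambda$ for $a\ge2$.

Apply this to $u=g$ and to $u=g-\kappa xx'$, and note that $\Delta\phi_{xx'}=\delta'\otimes\delta''+\delta''\otimes\delta'$. Proposition 3.1 and Lemma 3.1 give
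$$\limsup_n\|\mathbf V-\mathbf K\|_\circ\le C(h,\gamma)\sqrt\varepsilon\,\Lambda,\qquad\mathbf K:=\omega\sqrt n\,\mathbf M(\delta'\otimes\delta'').\tag{3.7}$$

**Step 3: counting eigenvalues.** The vectors $\delta'$ and $\delta''$ are independent and Gaussian. Their covariance matrices have eigenvalues $t'_a,t''_b\le\|f_0\|_\infty$, and $\sum_at_a'^2\sim\sum_bt_b''^2\sim n\Lambda/2$.

Apply (3.3) with the weights $\omega pn^{-3/2}t'_at''_b=O(n^{-1/2})$. The mean ESD of $\mathbf K$ converges to $\mathrm W(\vartheta_0)$, where $\vartheta_0=\omega\sqrt\gamma\Lambda$.

Split $[p]$ into two halves. Let $\mathbf E$ be the diagonal matrix equal to $1$ on the first half and $-1$ on the second, and put $\mathbf A^{\rm off}=(\mathbf A-\mathbf E\mathbf A\mathbf E)/2$. The matrix $\mathbf K-\mathbf K^{\rm off}$ consists of two blocks of the same form as $\mathbf K$, with $p$ halved. Its mean ESD therefore converges to $\mathrm W(\vartheta_0/\sqrt2)$.

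Let $\mathcal N(\mathbf A,x)$ be the expected proportion of singular values of $\mathbf A$ above $x$. By Lemma 5.1 and Markov's inequality,
$$\mathcal N(\mathbf K,0.9\vartheta_0)\le\mathcal N(\mathbf K-\mathbf K^{\rm off},0.8\vartheta_0)+\frac{\|\mathbf K-\mathbf V\|_\circ}{0.05\vartheta_0}+\mathcal N(\mathbf V^{\rm off},0.05\vartheta_0).$$
The left side tends to an absolute constant $c_0>0$, and the first term on the right tends to zero. By (3.7), we can choose $\varepsilon$ so that the second term is eventually at most $c_0/2$, whatever the value of $\Lambda$.

Let $\mathbf W_{\sigma,\sigma'}$ be the matrix $\widehat{\mathbf W}_n$ computed from $\xi^j[\sigma]$ for $j$ in the first half and $\xi^j[\sigma']$ for $j$ in the second. It is distributed as $\widehat{\mathbf W}_n$, and
$$\mathbf V^{\rm off}=\frac1{32}\sum_{\sigma,\sigma'}\sigma_1\sigma_2\sigma_1'\sigma_2'\big(\mathbf W_{\sigma,\sigma'}-\mathbf E\mathbf W_{\sigma,\sigma'}\mathbf E\big).$$
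This is an average of 32 matrices, so $\mathcal N(\mathbf V^{\rm off},x)\le32\,\mathcal N(\widehat{\mathbf W}_n,x)$. We conclude that
$$\liminf_n\mathcal N(\widehat{\mathbf W}_n,0.05\vartheta_0)\ge c_0/64 .$$
Since $\vartheta_0$ can be made arbitrarily large, the theorem holds with $c_*=c_0/64$. ∎

### 3.5 Proof of Theorem 2.3

**Step 1: the quadratic model.** We have $n^{-1}\sum_{|t|<n}|r(t)|\le\sqrt2\rho_n=o(\beta_n)$. Lemma 3.2 and Proposition 3.3 therefore give (3.2).

Apply Proposition 3.3 also to $g-\kappa xx'$. The diagonal of $\xi\otimes\xi\in\mathcal H_2$ has mean squared norm $3/n$, so $N(\phi_g-\kappa\,\xi\otimes\xi)=o(\beta_n)$. Up to $o(\beta_n)$ in $\|\cdot\|_\circ$, the matrix $\widehat{\mathbf R}_n-\mathbf I_p$ is thus $\frac\omega2\mathbf M(\xi\otimes\xi)$.

After diagonalizing the covariance of $\xi$, the off-diagonal entries of $\mathbf M(\xi\otimes\xi)$ are $(\sum_a\tau_aZ_a^jZ_a^k)^2$. Expand the square. The terms with equal indices form the matrix $\mathbf M((\tau_aZ_a^2)_a)$. It is negligible because $3\sum_a\tau_a^2\le3\rho_n^2=o(\beta_n)$.

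For a set $E$ of pairs $a<b$, let $\mathbf K_E$ have zero diagonal and off-diagonal entries
$$\frac1p\sum_{(a,b)\in E}x_{ab}Z_a^jZ_b^jZ_a^kZ_b^k,\qquad x_{ab}=\frac{\omega p\,\tau_a\tau_b}{\beta_n}.$$
We have shown that $\|(\widehat{\mathbf R}_n-\mathbf I_p)/\beta_n-\mathbf K_{\rm all}\|_\circ\to0$. The products $Z_aZ_b$ are orthonormal, so Lemma 3.1 gives
$$\beta_n\|\mathbf K_E\|_\circ\lesssim\min\Big\{\sum_E\tau_a\tau_b,\ \sqrt n\Big(\sum_E\tau_a^2\tau_b^2\Big)^{1/2}\Big\}.\tag{3.8}$$

**Step 2: $d=1/4$.** By (3.4) and (3.8), we may keep only $E=\{a<b:ab>\nu\}$. On this set,
$$x_{ab}^2\lesssim\frac{n}{ab\log^2n}\le\frac1{\log n}.$$
The maximum in (3.3) is therefore $O(1/\log n)$.

Pairs with an index outside $[\sqrt{\log n},n/\sqrt{\log n}]$ contribute $O(\log\log n/\log n)$ to $p^{-1}\sum_Ex_{ab}^2$. By Lemma 3.3,
$$c_2=\lim_n\frac{\omega^2\gamma c_f^4}{\pi^2\log^2n}\sum_E\frac1{ab}=\frac{\omega^2\gamma c_f^4}{4\pi^2}.$$
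The factor $1/4$ is the area of $\{0<y<y'<1:\ y+y'>1\}$, in the coordinates $y=\log a/\log n$ and $y'=\log b/\log n$. Since $\max_Ex_{ab}\to0$, we have $c_l=0$ for $l\ge3$. Proposition 3.2 gives the stated semicircle law.

**Step 3: $d>1/4$.** Put $\alpha=1/(2d)$ and $E_\varepsilon=\{a<b:\varepsilon\nu<ab\le\nu/\varepsilon\}$. By (3.5) and (3.8),
$$\lim_{\varepsilon\to0}\limsup_n\|\mathbf K_{\rm all}-\mathbf K_{E_\varepsilon}\|_\circ=0.\tag{3.9}$$
On $E_\varepsilon$ the weights $x_{ab}\lesssim(ab/\nu)^{-2d}$ are bounded. Each index belongs to at most $\nu/\varepsilon=o(p)$ pairs. This gives the second condition in (3.3).

Only $O(\nu\log\log n)=o(p)$ pairs have $a<\sqrt{\log n}$. For all the others, Lemma 3.3 gives
$$x_{ab}\sim\omega\gamma c_f^2\pi^{-4d}(ab/\nu)^{-2d}.$$
Dirichlet's divisor estimate gives $\#\{a<b:ab\le y\nu\}\sim yn/2$ for fixed $y>0$. Hence
$$c_l=\frac1{2\gamma}\int_\varepsilon^{1/\varepsilon}\big(\omega\gamma c_f^2\pi^{-4d}y^{-2d}\big)^l\,dy=\varsigma^l\int_{I_\varepsilon}x^l\,\alpha x^{-\alpha-1}dx .$$
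Here we substituted $y=2\gamma x^{-\alpha}$ and put $\varsigma=\omega c_f^2\gamma(2\pi^2\gamma)^{-2d}$. The intervals $I_\varepsilon$ increase to $(0,\infty)$.

By Proposition 3.2, the mean ESD of $\mathbf K_{E_\varepsilon}/\varsigma$ converges to a law $\mu_\varepsilon$. Its free cumulants show that its Stieltjes transform satisfies
$$z=-\frac1{s_\varepsilon}-\int_{I_\varepsilon}\frac{x^2s_\varepsilon}{1+xs_\varepsilon}\,\alpha x^{-\alpha-1}dx .$$
This holds first for large $z$, and then on the upper half-plane by analytic continuation.

By (3.9), the laws $\mu_\varepsilon$ are Cauchy in Wasserstein distance. Their limit $\mu$ is the limit of the mean ESD of $\mathbf K_{\rm all}/\varsigma$. Let $\varepsilon\to0$, and use dominated convergence together with
$$\int_0^\infty\frac{s\,x^{1-\alpha}}{1+xs}\,dx=-\frac{\pi s^{\alpha-1}}{\sin\pi\alpha},\qquad \Im s>0 .$$
We obtain (1.3). This equation determines the $R$-transform, so $\mu=\mathrm S_\alpha$. ∎

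## 4 Proof of auxiliary results

### 4.1 Proof of the auxiliary lemmas

#### 4.1.1 Proof of Lemma 3.1

Let $P$ project onto the span of the top $n$ eigenvectors of $C_\varphi$ and the top $n$ eigenvectors of $C_\chi$. Put $Q=I-P$. For any decomposition $C_\varphi=A_1+A_2$,
$$\operatorname{tr}(PC_\varphi)\le\|A_1\|_{S_1}+\sqrt{2n}\|A_2\|_{S_2},\qquad\|QC_\varphi Q\|_{S_2}\le n^{-1/2}\|A_1\|_{S_1}+\|A_2\|_{S_2}.$$
For the second bound, note that its left side is at most the $S_2$ distance from $C_\varphi$ to the operators of rank at most $n$. The corresponding distance for $A_1$ is at most $n^{-1/2}\|A_1\|_{S_1}$. The same bounds hold for $\chi$.

The matrix $(\langle P\varphi^j,P\chi^k\rangle)_{j,k}$ and its diagonal both have trace norm at most $(\sum_j\|P\varphi^j\|^2\sum_k\|P\chi^k\|^2)^{1/2}$. Hence
$$\|\mathbf M(P\varphi,P\chi)\|_\circ\le2\sqrt{2N(\varphi)N(\chi)} .$$
For $j\ne k$,
$$\mathbb E\langle Q\varphi^j,Q\chi^k\rangle^2\le\|QC_\varphi Q\|_{S_2}\|QC_\chi Q\|_{S_2}\le N(\varphi)N(\chi)/n .$$
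Now use $\|\mathbf A\|_{S_1}\le\sqrt p\|\mathbf A\|_{S_2}$ and add the two parts. The second assertion follows from bilinearity and (3.1). ∎

#### 4.1.2 Proof of Lemma 3.2

The estimate is in the spirit of the moment bounds of Taqqu (1977). We use interpolation, since correlations at short lags need not be small.

For fixed $k$, the covariance matrices of $\xi$ at $k$ distinct times are bounded below by $cI$, for some $c=c(k,f)>0$. To see this, take any sequence of $k$-tuples. Along a subsequence, each difference of two entries is constant or diverges. By the Riemann–Lebesgue lemma, the covariance then tends to a block diagonal matrix. Each block is positive definite, because a nonzero trigonometric polynomial vanishes only on a null set.

Let $\mathcal K$ be the compact convex set of correlation matrices $\Sigma\succeq cI$. For a function $\Xi$ of polynomial growth, let $\Psi(\Sigma)=\mathbb E\,\Xi(\zeta)$ with $\zeta\sim N(0,\Sigma)$. Differentiating the Gaussian density shows that $\Psi$ is smooth. Each of its derivatives is bounded on $\mathcal K$ by a constant times $\sup_{\mathcal K}\|\Xi(\zeta)\|_{L^2}$.

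Suppose that $\Xi$ is centered in each variable of a set $V$. Let $\Sigma(\mathbf y)\in\mathcal K$ have off-diagonal entries $y_ay_b\Sigma_{ab}$, where $y_a\in[0,1]$, and $y_a=1$ for $a\notin V$. Then $\Psi(\Sigma(\mathbf y))=0$ whenever some $y_a=0$. By the fundamental theorem of calculus and the chain rule,
$$\Psi(\Sigma)=\int_{[0,1]^V}\Big(\prod_{a\in V}\partial_{y_a}\Big)\Psi(\Sigma(\mathbf y))\,d\mathbf y=\sum_G\Psi_G(\Sigma)\prod_{e\in G}\Sigma_e.\tag{4.1}$$
The sum is finite and runs over loopless multigraphs $G$ in which every vertex of $V$ meets an edge. The functions $\Psi_G$ are smooth and obey bounds of the same kind as $\Psi$.

Consider the $2q$ positions of $(\mathbf i,\mathbf i')$. For a pair $e$ of positions, let $r_e$ be $r$ evaluated at the difference of the two entries. Put $r^G=\prod_{e\in G}r_e$.

Apply (4.1) to $\phi_u(\mathbf i)\phi_u(\mathbf i')$, with $V$ the set of times that occur only once. Join the two positions of each repeated time by an edge, which has weight $r(0)=1$. Passing to spanning forests gives
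$$|C_{\phi_u}(\mathbf i,\mathbf i')|\le C(q,f)\|u\|_\bullet^2\sum_{\mathcal F}|r^{\mathcal F}|,\tag{4.2}$$
where $\mathcal F$ ranges over the forests on the $2q$ positions with no isolated vertex.

Such a forest has at least $q$ edges. Summing over one leaf at a time shows that a forest with $k$ edges satisfies $\|r^{\mathcal F}\|_{S_2}\le\rho_n^k$. This proves the first claim. For the second, write
$$\mathbb E\|\bar\phi_u\|^2=n^{-3}\sum_{i,i',i''}C_{\phi_u}((i,i'),(i,i'')),$$
and keep from each forest one edge at the position of $i'$. ∎

#### 4.1.3 Proof of Lemma 3.3

For orthonormal $u_1,\dots,u_k\in\mathbb C^n$, put $w(\theta)=\sum_{a\le k}|\sum_ju_a(j)e^{\mathrm ij\theta}|^2$. Then $0\le w\le n$, and $w$ has mean $k$. By Ky Fan's maximum principle, $n(\tau_1+\dots+\tau_k)$ is the maximum of $(2\pi)^{-1}\int fw$ over such families. The constraints on $w$ imply
$$\frac1{2\pi}\int|\theta|^{-2d}w\,d\theta\le\frac n\pi\int_0^{\pi k/n}\theta^{-2d}d\theta=\frac{k(\pi k/n)^{-2d}}{1-2d}=:B_k .$$
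Since $f\le(c_f+\varepsilon)|\theta|^{-2d}+O_\varepsilon(1)$, we get
$$n(\tau_1+\dots+\tau_k)\le(c_f+\varepsilon)B_k+O_\varepsilon(k).$$
This proves the upper bound on $\tau_k$.

Now let $k\to\infty$ with $k/n\to0$, and take the $k$ discrete Fourier vectors with frequencies nearest $0$. The full Fourier basis has $w\equiv n$. A vector whose frequency is at distance $\delta$ from $\theta$ contributes $O(1/(n\delta^2))$ to $w(\theta)$. Thus $w\ge(1-o(1))n$ on $|\theta|\le(1-\varepsilon)\pi k/n$.

It follows that $n(\tau_1+\dots+\tau_k)\sim c_fB_k$. Compare the sums at $k$ and at $(1\pm\varepsilon)k$, and use the monotonicity of $\tau_a$. This gives $n\tau_k\sim c_f(\pi k/n)^{-2d}$. As the sequence $k=k_n$ was arbitrary, the stated uniformity follows.

The Toeplitz matrix $(r(i-i'))$ of size $2n$ has squared Frobenius norm at least $n^2\rho_n^2$. The upper bound on its eigenvalues gives $\rho_n^2\lesssim n^{-1}\log n$ if $d=1/4$, and $\rho_n^2\lesssim n^{4d-2}$ if $d>1/4$. In both cases $\rho_n=o(\beta_n)$.

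Finally, (3.4) and (3.5) follow from the upper bound on $\tau_a$ and the estimates, for $x\ge2$,
$$\sum_{ab\le x}(ab)^{-2d}\lesssim x^{1-2d}\log x,\qquad\sum_{ab>x}(ab)^{-4d}\lesssim x^{1-4d}\log x,$$
the second of which holds for $d>1/4$. ∎

### 4.2 Proof of the propositions

#### 4.2.1 Proof of Proposition 2.1

Invariance under exchange of the coordinates is visible in the formulas for the three kernels. The rest of Assumption 2.1 is Proposition 2.1 of Dong, Han and Yao (2026). With $\Phi$ the normal distribution function, their formula for $g$ can be written as
$$g_D(x,x')=\sqrt3\int\{\mathbf 1(x\le y)-\Phi(y)\}\{\mathbf 1(x'\le y)-\Phi(y)\}\,d\Phi(y),$$
and $g_R=\sqrt2g_D$, $g_{\tau^*}=\sqrt3g_D$. Since $\mathbb E[\xi_0\mathbf 1(\xi_0\le y)]=-\Phi'(y)$, we get $\kappa_D=\sqrt3\int\Phi'(y)^3dy=1/(2\pi)$. The values of $\omega$ follow. ∎

#### 4.2.2 Proof of Proposition 3.1

Write $h=h(\mathbf x,\mathbf y)$, where $\mathbf x,\mathbf y\in\mathbb R^m$ list the first and second coordinates. Integrate $x_2,\dots,x_m$ against $N(0,1)$. By symmetry, the result depends on $\mathbf y$ only through the rank $\ell$ of $y_1$. Call it $k_\ell(x_1)$. Then
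$$0=h_1(x_1,y_1)=\sum_{\ell=1}^mk_\ell(x_1)\binom{m-1}{\ell-1}\Phi(y_1)^{\ell-1}(1-\Phi(y_1))^{m-\ell}.$$
Bernstein polynomials are linearly independent, so every $k_\ell$ vanishes. Thus, for each fixed ordering of $\mathbf y$, the function $h(\cdot,\mathbf y)$ has no Hoeffding components of order $0$ or $1$. The same holds with $\mathbf x$ and $\mathbf y$ exchanged.

Regard $h$ as an $m!\times m!$ array. Take its singular value decomposition, and expand each singular vector into Hoeffding components. This writes $h$ as a finite sum of terms $u(\mathbf x_S)v(\mathbf y_{S'})$, with $u,v$ bounded and canonical and $|S|,|S'|\ge2$.

Conditioning on two arguments shows that the terms with $S=S'=\{a,b\}$ add up to $g(x_a,x_b)g(y_a,y_b)$. Together, these terms contribute $\frac n{n-1}\binom m2\mathbf M(\Delta\phi_g)$ to $\mathbf U^\Delta$. By Lemma 3.1, dropping the factor $n/(n-1)$ costs $O(\beta_n/n)$.

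Consider any other term, and put $\varphi=\Delta\phi_u$ and $\chi=\Delta\phi_v$. Its contribution is $\mathbf M(\varphi,J\chi)$. Here $J$ is composed of the two isometric embeddings into $\mathcal H_m$, the restriction to distinct indices, and a normalizing factor $1+O(1/n)$. So $\|J\|_{\rm op}=O(1)$. If $|S|\ge3$ or $|S'|\ge3$, then Lemma 3.1 and (3.2) bound the contribution by $o(\beta_n)$.

It remains to treat $|S|=|S'|=2$ with $S\ne S'$. If the sets share an element, order the arguments so that it comes first. Up to a factor $1+O(1/n)$, the $(j,k)$ entry is then
$$\langle\bar\varphi^j,\bar\chi^k\rangle-n^{-1}\langle\varphi^j,\chi^k\rangle .$$
If the sets are disjoint, the entry is, up to such a factor,
$$\langle\bar\varphi^j,1\rangle\langle\bar\chi^k,1\rangle-\langle\varphi^j,J'\chi^k\rangle .$$
Here $J'$ is the operator whose kernel indicates that two pairs intersect, so $\|J'\|_{\rm op}\le4/n$. In both cases (3.1), (3.2) and Lemma 3.1 give $o(\beta_n)$. ∎

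#### 4.2.3 Proof of Proposition 3.2

We expand moments over quotients of a cycle, as in Male (2020). All functions below are polynomials of bounded degree, so their $L^q$ norms are comparable by Lemma 5.3.

We have
$$\frac1p\mathbb E\operatorname{tr}\mathbf K^k=\sum_\pi(1+o(1))\operatorname{val}(G_\pi).$$
Here $\pi$ runs over the partitions of the vertices of a $k$-cycle that separate neighbors, and $G_\pi$ is the quotient multigraph. It is connected and loopless, and all its degrees are even. For such a graph, with kernels $A_e$ on the edges and weights $w_v$ on the vertices, we define
$$\operatorname{val}(G)=p^{|V(G)|-1}\,\mathbb E\prod_{e=vv'}A_e(Z^v,Z^{v'})\prod_vw_v(Z^v).$$
Initially $A_e=K$ and $w_v=1$.

Call a kernel $A$ *admissible* if $\|A\|_{\rm op}=O(1/p)$ and $\|A\|_{S_2}=O(p^{-1/2})$. The kernel $K$ is admissible, since $p\|K\|_{S_2}^2\to c_2$.

Integrate out a vertex of degree two, with admissible edges $A,B$ and weight $w$. This produces the kernel $pAwB$. For polynomials $F_1,F_2$ of bounded degree,
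$$|\mathbb E[F_1wF_2]|\lesssim\|w\|_2\|F_1\|_2\|F_2\|_2 .$$
Hence $pAwB$ is $\|w\|_2$ times an admissible kernel. If both edges lead to the same vertex, we instead multiply the weight of that vertex by $p(AwB)(Z,Z)$. The $L^2$ norm of this factor is at most $p\|A\|_6\|w\|_6\|B\|_6\lesssim\|w\|_2$.

Repeat until no vertex of degree two remains. If more than one vertex is left, all degrees are at least four, so there are at least twice as many edges as vertices. Hölder's inequality then gives a factor $O(1/p)$. In all cases,
$$|\operatorname{val}(G)|\lesssim\prod_v\|w_v\|_2.\tag{4.3}$$
Moreover, $\operatorname{val}(G_\pi)\to0$ unless the reduction ends in a single vertex. Reversing the steps shows that $G_\pi$ is then a cactus, meaning that each edge lies on exactly one cycle.

In a cactus, integrate out a pendant cycle of length $l$. This leaves the vertex weight $p^{l-1}K^l(Z,Z)$, which tends to $c_l$ in $L^2$. By (4.3) we may replace the weight by $c_l$. By induction, the value tends to the product of the $c_l$ over all cycles.

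The quotient $G_\pi$ is a cactus exactly when $\pi$ is noncrossing. Its cycles then correspond to the blocks of the Kreweras complement, and the excluded loops correspond to singletons. We thus obtain the free moment–cumulant formula with $c_1=0$ (Nica and Speicher, 2006). Since $|c_l|\le C^l$, the limit has compact support.

For the quadratic kernel, the nonzero eigenvalues of $K$ are among the $x_{ab}/p$, and
$$p^{l-1}K^l(Z,Z)=\frac1p\sum_{a<b}x_{ab}^lZ_a^2Z_b^2 .$$
Terms with disjoint index pairs are independent. The variance is therefore at most a constant times $\sum_a(p^{-1}\sum_bx_{ab}^l)^2$, which tends to zero by (3.3). ∎

#### 4.2.4 Proof of Proposition 3.3

We keep the notation $r_e$ and $r^G$ of Section 4.1.2. The positions of $\mathbf i$ form the left side and those of $\mathbf i'$ the right side. We use two bounds.

First, let $w\in\ell^2(\mathbb Z)$, and let $e\ne e'$ be pairs of positions. Summing over leaves gives
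$$\|w_e\,r_{e'}\|_{S_2}\le n^{-1/2}\rho_n\|w\|_{\ell^2}.\tag{4.4}$$
Any function dominated by $|w_er_{e'}|$ therefore has $\sharp$-norm $O(\rho_n)=o(\beta_n)$.

Second, let $w(t)=(2\pi)^{-1}\int e^{\mathrm it\theta}\hat w(\theta)\,d\theta$ be real. Entrywise multiplication by $w_e$ is a mixture of maps $A\mapsto UAU'$, with $U,U'$ diagonal unitaries. So
$$\|w_eA\|_\sharp\le\|A\|_\sharp\cdot\frac1{2\pi}\int|\hat w|.\tag{4.5}$$
In particular, adding an edge to $G$ cannot increase $\|r^G\|_\sharp$.

**Step 1: reduction to monomials.** Since $f\in L^{1+\delta}$ for some $\delta>0$, the Hausdorff–Young inequality gives an integer $L\ge1$ with $\sum_t|r(t)|^{2L}<\infty$.

Apply (4.1) to $\Xi=u\otimes u$, with $V$ the set of all $2q$ positions. Replace each $\Psi_G$ by its Taylor polynomial of degree $L-1$ at the identity. We obtain a fixed linear combination $\Pi$ of monomials $r^G$, where no $G$ has an isolated vertex, such that
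$$|C_{\phi_u}-\Pi|\lesssim\sum_{\mathcal F}|r^{\mathcal F}|\sum_e|r_e|^L .$$
For distinct indices this is Taylor's theorem. If two indices coincide, the last sum is at least $1$, and the bound follows from (4.2). Each forest $\mathcal F$ has at least two edges, so (4.4) gives $\|C_{\phi_u}-\Pi\|_\sharp=o(\beta_n)$.

**Step 2: bounds on the monomials.** Suppose that $G$ has an edge $e$ within one side. Then $r_e$ has rank one, so
$$\|r^G\|_\sharp\le\|r_e\|_{S_1}\le\rho_n=o(\beta_n).$$

Otherwise $G$ is bipartite. It has no isolated vertex and $q\ge2$, so it contains two disjoint edges $e_1,e_2$. The nonzero singular values of $r_{e_1}r_{e_2}$ are the products $\tau_a\tau_b$. By (3.4), or by (3.5) with $\varepsilon=1$,
$$\|r^G\|_\sharp\le\|r_{e_1}r_{e_2}\|_\sharp\lesssim\beta_n .$$

Suppose that $G$ has a third edge $e$, possibly parallel to $e_1$ or $e_2$. Approximate $f$ in $L^1$ by a Fejér mean. This gives $r=w+w'$, where $w$ is finitely supported and $(2\pi)^{-1}\int|\hat w'|\le\varepsilon$. By (4.4) and (4.5),
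$$\|r^G\|_\sharp\le\|r_{e_1}r_{e_2}w_e\|_\sharp+\|r_{e_1}r_{e_2}w'_e\|_\sharp\le O_\varepsilon(\rho_n)+C\varepsilon\beta_n .$$
Hence $\|r^G\|_\sharp=o(\beta_n)$.

The only remaining case is $q=2$, with $G$ a perfect matching $\{e_1,e_2\}$ between the two sides. The polynomial $\Pi$ agrees with $\Psi$ to second order at the identity. The coefficient of this monomial is therefore
$$\partial_{e_1}\partial_{e_2}\Psi(I)=\mathbb E[u(\zeta_1,\zeta_2)u(\zeta_3,\zeta_4)\zeta_1\zeta_2\zeta_3\zeta_4]=u_{11}^2,$$
where $\zeta\sim N(0,\mathbf I_4)$. This proves both assertions. ∎

## 5 Appendix

**Lemma 5.1** (Bhatia, 1997, Chapter III). *For symmetric matrices with decreasingly ordered eigenvalues and $q\in\{1,2\}$,*
$$\sum_i|\lambda_i(\mathbf A)-\lambda_i(\mathbf B)|^q\le\|\mathbf A-\mathbf B\|_{S_q}^q .$$
*The number of singular values of $\mathbf A+\mathbf B$ above $x+y$ is at most the number for $\mathbf A$ above $x$ plus the number for $\mathbf B$ above $y$.*

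**Lemma 5.2.** *Under (1.1) and (1.2), for any deterministic sequence of half-lines $I_n$,*
$$F^{\widehat{\mathbf R}_n}(I_n)-\mathbb EF^{\widehat{\mathbf R}_n}(I_n)\to0\qquad\text{almost surely}.$$

*Proof.* Changing $\xi^j$ affects only the $j$th row and column. By interlacing, it changes $F^{\widehat{\mathbf R}_n}(I_n)$ by at most $1/p$. Apply McDiarmid's inequality and the Borel–Cantelli lemma. ∎

**Lemma 5.3** (Janson, 1997, Chapter 5). *If $P$ is a polynomial of degree at most $k$ in any number of Gaussian variables and $1\le q<\infty$, then $\|P\|_{L^q}\le C(k,q)\|P\|_{L^1}$.*
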